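# Optimal Error Rates for User-Level Differentially Private CDFs of I.I.D. Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the release of the cumulative distribution function (CDF) of a dataset with $K$ bins under user-level $\varepsilon$-differential privacy (DP), when each of $N$ users holds $L$ samples. The error of the usual tree-based mechanisms does not improve with $L$. We determine the improvement that is possible over *all* mechanisms, when the samples are i.i.d. from an unknown distribution and the error is measured against the CDF of the dataset. Let $N$ be large, let $N^{-1/2+\gamma}\le\varepsilon\le1$ for a fixed $\gamma>0$, and put $n=N\varepsilon$ and $k=\min\{K,\lceil n\rceil\}$. For all $K\ge2$ and $L\ge1$, the optimal normalized $\ell_1$- and $\ell_2$-errors are of order
$$\frac{\log k}{n}\sqrt{\min\Big\{\log k,\frac{\log N}{L}\Big\}}+\frac{e^{-\Theta(n/k)}}{k}.$$
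Our bounds match up to constant factors depending on $\gamma$, and up to the constant in the exponent. For $K\le n/\log n$, the optimal $\ell_\infty$-error has the same form, with the first term multiplied by $\sqrt{\log K}$. The upper bound uses a clipped tree-based mechanism that is private on every dataset; we do not claim that it runs in polynomial time. The lower bound uses a sequential test for the presence of a single user.

## I. Introduction

Differential privacy [1] limits what a published statistic can reveal about one unit of a dataset. When each person contributes many records, the unit to be protected is the person. This requirement is called user-level DP. Its central quantitative question is whether additional records from the same people can reduce the cost of privacy.

In this work, we answer this question for the release of a CDF with $K$ bins. The standard tool for the task is the binary tree mechanism [2], [3]. Rameshwar, Tandon and Sharma [4] optimized branching factors and privacy budgets over the class of level-uniform trees. They remarked that if each of $N$ users contributes $L$ samples, the error of these mechanisms is exactly what it is for $L=1$, of order $(\log K)^{3/2}/(N\varepsilon)$ per bin. They inferred that capping the number of samples per user brings no benefit. For $L=1$, trees have since been shown to be order-optimal among all mechanisms. Bairaktari, Dahl and Larsen [5] proved this for the $\ell_\infty$-error, and Harrison and Leeman [6] proved it for both the $\ell_\infty$-error and the squared $\ell_2$-error. Since a user may repeat one value $L$ times, a larger $L$ cannot help on worst-case data.

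For i.i.d. samples, the usual model in user-level DP, savings of roughly $\sqrt L$ are known for mean estimation and for learning discrete distributions [7]–[9], [11]. Ghazi et al. [10] gave a general reduction with such savings under approximate DP, along with results for selection problems under pure DP. The work [12] treats the learning of a single threshold classifier. These results largely concern population quantities and generally leave logarithmic factors unresolved. For the CDF of a dataset, logarithmic factors are the entire difference between releasing one count and releasing $K$ of them. To our knowledge, the optimal error was not known for growing $L$ and $K$.

We obtain this error in Theorem VI.1, for i.i.d. samples and $N^{-1/2+\gamma}\le\varepsilon\le1$. With $n$ and $k$ as in the abstract, the $\ell_1$- and $\ell_2$-errors pass through three regimes.

- Until $L$ reaches about $\log N/\log k$, extra samples improve no mechanism by more than a constant factor.
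- Beyond this point, the error falls as $\log k\,\sqrt{\log N/L}\,/n$.
- The decrease ends at a floor $e^{-\Theta(n/k)}/k$, which does not depend on $L$.

For example, when $K\ge n$, the optimal mean squared error per bin is $\Theta\big((1+\log^3N/L)/n^2\big)$. Thus about $\log^3N$ samples per user remove the whole logarithmic overhead of the tree, and further samples give at most a constant factor.

We first record some simple bounds. Next, we construct a mechanism on the Haar tree of [13]. It is an exponential mechanism [14] whose score maximizes a sum of clipped user contributions over test functions. Scores of this general kind appear in [10], [15], and the recent work [16] compares an exponential mechanism with an ideal Gaussian release, on average over the data. Our main step is a *pointwise* bound on the density of the error by a product Laplace density. It controls all levels of the tree at once, with a loss of only a constant factor.

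We then prove the matching lower bound. We borrow the four-child probes and the midrange potential of [6]. The argument in [6] applies group privacy to repeated records, and typical i.i.d. users do not supply such records. We instead turn the probes into a likelihood ratio that is updated after each sample of one user. We analyze it with an individual-sample mutual information bound, in the style of [17].

## II. Notation and Preliminaries

### A. Notation

We write $[K]=\{1,\ldots,K\}$ and $t_+=\max\{t,0\}$. Logarithms are natural. The map $\mathrm{clip}_\tau$ is the projection onto $[-\tau,\tau]$, and $\mathrm{Lap}(b)$ has density $e^{-|t|/b}/(2b)$. For $y\in\mathbb R^K$ we use the *normalized* norms $\|y\|_p=(\frac1K\sum_t|y_t|^p)^{1/p}$, so that $\|y\|_1\le\|y\|_2\le\|y\|_\infty$. The ordinary Euclidean norm is $|y|$. The uniform distribution on the current set of bins or leaves is $U$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute until Section VI.

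### B. Problem Formulation

A dataset is an array $\mathcal D=(x_{i,l})\in[K]^{N\times L}$, with $N,K\ge2$, whose $i$-th row belongs to user $i$. Its CDF $\mathbf F=\mathbf F(\mathcal D)$ has entries
$$F_t=\frac{1}{NL}\,\big|\{(i,l):x_{i,l}\le t\}\big|,\qquad t\in[K].$$
Throughout, $0<\varepsilon\le1$, and
$$n=N\varepsilon,\qquad k=\min\{K,\lceil n\rceil\},\qquad \lambda=\log(N\varepsilon^2),$$
$$\Phi=\frac{\log k}{n}\sqrt{\min\Big\{\log k,\frac{\log N}{L}\Big\}}.$$

### C. Differential Privacy

**Definition II.1.** A mechanism $M$ is user-level $(\varepsilon,\delta)$-DP if
$$\Pr[M(\mathcal D)\in Y]\le e^\varepsilon\Pr[M(\mathcal D')\in Y]+\delta$$
for all measurable $Y$ and all $\mathcal D,\mathcal D'$ that differ in one row. It is $\varepsilon$-DP if this holds with $\delta=0$.

**Definition II.2.** The optimal $\ell_p$-error is
$$R_p^\delta=\inf_M\ \sup_P\ \mathbb E\,\|M(\mathcal D)-\mathbf F(\mathcal D)\|_p.$$
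Here $M$ ranges over user-level $(\varepsilon,\delta)$-DP mechanisms, $P$ ranges over distributions on $[K]$, and the entries of $\mathcal D$ are i.i.d. from $P$. We write $R_p=R_p^0$.

Privacy is required on all datasets. The i.i.d. assumption concerns only accuracy.

### D. Probabilistic Tools

We use the following known facts.

- **(F1)** [20, Thm. 4] The moment generating function of a sum of draws without replacement from a finite population is at most that of the same number of draws with replacement.
- **(F2)** [21] The empirical CDF of $l$ i.i.d. samples is at $\ell_\infty$-distance more than $t$ from the true CDF with probability at most $2e^{-2lt^2}$.
- **(F3)** [22] If $Z$ has i.i.d. $\mathrm{Lap}(b)$ entries, then $\Pr[|Z|>\mathbb E|Z|+t]\le Ce^{-ct/b}$.
- **(F4)** The largest of $r\ge2$ independent copies of $|\mathrm{Bin}(L,\frac12)-\frac L2|$ has mean at least $c\sqrt{L\min\{L,\log r\}}$. This follows from the lower tail estimate in [23].
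- **(F5)** (Donsker–Varadhan.) $\mathbb E_Pf\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$.

## III. Simple Bounds for User-Level DP CDF Release

### A. DP CDFs via Haar Coefficients

Consider the binary tree with $T=2^h$ leaves, and identify each node with its interval of leaves. For an internal node $I$, let $H_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. A distribution $\pi$ on $[T]$ has Haar coefficients $y_I=\sum_x\pi_xH_I(x)$. Its CDF at $t$ is
$$\frac tT+\sum_Iy_I\cdot\frac1{|I|}\sum_{x\le t}H_I(x).\tag{1}$$
The multiplier of $y_I$ lies in $[0,\frac12]$. For each $t$, it is nonzero for at most one node at each depth $j\in\{0,\ldots,h-1\}$.

**Lemma III.1.** *Perturb the coefficients at depth $j$ by independent $\mathrm{Lap}(b_j)$ noise. The resulting error $\psi_t$ in (1) satisfies*
$$\mathbb E\psi_t^2\le\sum_jb_j^2,\qquad \mathbb E\max_t\psi_t^2\le Ch^2\max_jb_j^2.$$

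*Proof.* The first bound follows by adding variances. With $b=\max_jb_j$, we have $\mathbb Ee^{\pm\psi_t/b}\le(4/3)^h$. Hence $\mathbb Ee^{\max_t|\psi_t|/b}\le2T(4/3)^h\le e^{2h}$. Markov's inequality and integration of the tail give the second bound. ∎

Changing one user changes the Haar coefficients of the dataset by at most $2h/N$ in total. Thus $b_j=2h/n$ gives an $\varepsilon$-DP mechanism, which we call the *plain tree*. After padding $K$ to a power of two, its root mean square errors are $O((\log K)^{3/2}/n)$ in $\ell_2$ and $O((\log K)^2/n)$ in $\ell_\infty$.

### B. Two Elementary Lower Bounds

**Lemma III.2.** *For $p\in\{1,\infty\}$ and $2\le K'\le K$, the value of $R_p^\delta$ for $K$ bins is at least half its value for $K'$ bins.*

*Proof.* Let $m=\lfloor K/K'\rfloor$, and send bin $x\in[K']$ to bin $(x-1)m+1$. The new CDF equals $F_x$ on the $x$-th block of $m$ bins. Average the output of a mechanism over each block, and use $mK'\ge K/2$. ∎

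**Lemma III.3.** *If $\lambda\ge5$ and $\delta\le1/N$, then $R_1^\delta\ge\frac cn\sqrt{\min\{1,\lambda/L\}}$.*

*Proof.* By Lemma III.2, take $K=2$ and $P=U$. User $i$ has $L/2+w_i\sigma_i$ samples in bin 1, where $w_i\ge0$. The sign $\sigma_i$ is uniform given the user's row up to an exchange of the two bins.

Form $m=\lfloor\varepsilon^{-2}\rfloor$ disjoint groups of $\lfloor N/m\rfloor\ge\lfloor e^\lambda\rfloor$ users. From each group, select a user with the largest $w_i$. Condition on all the data except the selected signs, and let $w\in\mathbb R^m$ list the selected weights. The mechanism then yields an estimate $\widehat X$ of $X=\sum_iw_i\sigma_i$, whose error is $NL$ times its error in $F_1$.

Let $\chi\in\{\pm1\}$ be the sign of $\widehat X$. Neighbouring output distributions are within total variation distance $\varepsilon/2+\delta\le0.51\varepsilon$. Therefore $\mathbb E[\chi\sigma_i]\le0.51\varepsilon$, and $\mathbb E[\chi X]\le0.51|w|$. Khintchine's inequality gives $\mathbb E|X|\ge|w|/\sqrt3$. It follows that
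$$\mathbb E|X-\widehat X|\ge\tfrac12\,\mathbb E[|X|-\chi X]\ge c|w|\ge\frac{c}{\sqrt m}\sum_iw_i.$$
By (F4), the mean of the right side is at least $c\varepsilon^{-1}\sqrt{L\min\{L,\lambda\}}$. Divide by $NL$. ∎

The next bound is a packing argument in the manner of [18].

**Lemma III.4.** *If $\lambda\ge5$, then $R_1\ge c\,e^{-2n/k}/k$.*

*Proof.* By Lemma III.2, take $K=k$. Put $d=k-1$ and $m=NL$, and let an $\varepsilon$-DP mechanism have error at most $\alpha$ for every $P$. Draw $P$ uniformly from the simplex. The histogram is then uniform over all compositions of $m$ into $k$ nonnegative parts. Hence $(mF_1,\ldots,mF_d)$ is uniform on $\binom{m+d}{d}\ge(m/d)^d$ lattice points.

With probability at least $\frac12$, we have $\sum_{t\le d}|mM_t-mF_t|\le4d\alpha m$. For a fixed output, a comparison of volumes shows that at most $(8d\alpha m+d)^d/d!\le(e(8\alpha m+1))^d$ lattice points satisfy this inequality. By group privacy, running $M$ on a fixed dataset instead of $\mathcal D$ changes probabilities by a factor of at most $e^n$. Thus
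$$\tfrac12\le e^n\big(ed(8\alpha+1/m)\big)^d,$$
which gives $8\alpha+1/m\ge e^{-2n/k}/(6k)$. Finally, $1/m\le C\alpha$ by Lemma III.3. ∎

## IV. Clipped Tree-Based DP CDFs

The upper bound needs less than independence. Call a dataset *shuffled* if it arises by placing an arbitrary fixed multiset of $NL$ values into the array in uniformly random order. An i.i.d. dataset is shuffled conditional on its histogram.

**Theorem IV.1.** *There is a user-level $\varepsilon$-DP mechanism $M$ such that, on every shuffled dataset,*
$$\big(\mathbb E\|M(\mathcal D)-\mathbf F\|_2^2\big)^{1/2}\le C\Big(\Phi+\frac{e^{-cn/k}}k\Big).$$
*If $K\le n/\log n$, it also satisfies*
$$\big(\mathbb E\|M(\mathcal D)-\mathbf F\|_\infty^2\big)^{1/2}\le C\Big(\Phi\sqrt{\log k}+\frac{e^{-cn/k}}k\Big).$$

The mechanism has at most three stages, and we make each of them $\varepsilon$-DP. Replacing $\varepsilon$ by $\varepsilon/3$ at the end affects only the constants.

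### A. A Clipped Laplace Mechanism

Suppose that user $i$ holds a vector $u_i\in\mathbb R^d$. Let $\bar u$ be the mean of these vectors. For $A\subseteq[N]$, put $z_A=\sum_{i\in A}(u_i-\bar u)$. Given scales $b_I>0$ for the coordinates, define
$$\|y\|_*=\sum_I\frac{|y_I|}{b_I},\qquad \mathcal S=\Big\{s:|s_I|\le\frac1{Nb_I}\text{ for all }I\Big\},\qquad Z_0=\prod_I2b_I.$$
Then $\|y\|_*=N\max_{s\in\mathcal S}\langle s,y\rangle$, and we write $s(y)$ for a maximizer. The product Laplace density with these scales is $e^{-\|y\|_*}/Z_0$.

Let $\tau=\varepsilon/4$, and fix a bounded set $\mathcal Y$ of positive volume. The mechanism draws $y\in\mathcal Y$ with density $e^{-V(y)}/Z$, where $Z$ is the normalizing constant and
$$V(y)=\max_{s\in\mathcal S}\ \sum_{i=1}^N\mathrm{clip}_\tau\big(\langle s,u_i-y\rangle\big).\tag{2}$$
Changing one user changes $V$ by at most $\varepsilon/2$, so the mechanism is $\varepsilon$-DP for any choice of scales. Without clipping, $V(y)$ would equal $\|\bar u-y\|_*$. The next lemma shows that clipping costs little.

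**Lemma IV.1.** *Let the vectors $u_i$ be random, and let $d\le n/16$. Assume that $\mathcal Y$ always contains $\{y:\|y-\bar u\|_*\le2d\}$. Assume also that, with $\nu^2=\tau^2/(32\log N)$,*
$$\mathbb Ee^{\theta\langle s,z_A\rangle}\le e^{\theta^2\nu^2|A|/2}\quad\text{for all }\theta\in\mathbb R,\ s\in\mathcal S,\ A\subseteq[N].\tag{3}$$
*Then the density of the error $w=\bar u-y$, averaged over the data, is at most*
$$\frac8{Z_0}\big(e^{-\|w\|_*}+e^{-n/8}\big).$$

*Proof.* Set $\theta=\tau/(8\nu^2)=4\log N/\tau\ge2$. For $s\in\mathcal S$ and $|\theta'|\le2\theta$, assumption (3) gives
$$\sum_{A\subseteq[N]}\mathbb E\,e^{\theta'\langle s,z_A\rangle-\theta\tau|A|/2}\le\big(1+e^{2\theta^2\nu^2-\theta\tau/2}\big)^N=(1+1/N)^N\le e.\tag{4}$$

We first bound the numerator of the density. Fix $w$, and let $s=s(w)$ and $r=\min\{\|w\|_*/N,\tau/2\}$. For every real $t$,
$$\mathrm{clip}_\tau(t+\langle s,w\rangle)\ge\mathrm{clip}_\tau(t+r)\ge t+r-(t-\tau/2)_+.$$
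Apply this with $t=\langle s,u_i-\bar u\rangle$ and sum over $i$. These values of $t$ sum to zero, so
$$V(\bar u-w)\ge\min\{\|w\|_*,n/8\}-\Delta_1,\qquad\Delta_1=\max_A\big(\langle s,z_A\rangle-\tau|A|/2\big).$$
Since $\Delta_1\ge0$, inequality (4) gives $\mathbb Ee^{2\Delta_1}\le\mathbb Ee^{\theta\Delta_1}\le e$. Therefore
$$\mathbb Ee^{-2V(\bar u-w)}\le e\cdot e^{-2\min\{\|w\|_*,\,n/8\}}.\tag{5}$$

We next bound $Z$. Let $G=\{w:\|w\|_*\le2d\}$. For $w\in G$ and $s\in\mathcal S$, we have $|\langle s,w\rangle|\le\tau/2$. Using $\mathrm{clip}_\tau(t)\le\max\{t,-\tau\}$, we obtain, for $w\in G$,
$$V(\bar u-w)\le\max_{s,A}\Big((N-|A|)\langle s,w\rangle-\langle s,z_A\rangle-\tau|A|\Big)\le\|w\|_*+\Delta_2(w),$$
where
$$\Delta_2(w)=\max_A\big(\|w-z_A/N\|_*-\|w\|_*-\tau|A|/2\big)\ge0.$$
Let $W$ have the product Laplace density, independently of the data. A translation of the variable of integration, followed by convexity of the norm, gives
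$$\mathbb E_We^{\theta(\|W-z_A/N\|_*-\|W\|_*)}=\mathbb E_We^{(\theta+1)(\|W\|_*-\|W+z_A/N\|_*)}\le\mathbb E_We^{-(\theta+1)\langle s(W),z_A\rangle}.$$
Applying (4) for each value of $W$ now shows that $\mathbb Ee^{2\Delta_2(W)}\le\mathbb Ee^{\theta\Delta_2(W)}\le e$.

We have $Z/Z_0\ge\mathbb E_W[\mathbf 1_G(W)e^{-\Delta_2(W)}]$. Also $\Pr[W\in G]\ge\frac12$, because $\mathbb E\|W\|_*=d$. Jensen's inequality, conditional on $W\in G$, yields $(Z_0/Z)^2\le8\,\mathbb E_We^{2\Delta_2(W)}$. Hence
$$\mathbb E(Z_0/Z)^2\le8e.\tag{6}$$

The averaged density at $w$ is at most $\mathbb E[e^{-V(\bar u-w)}/Z]$. The lemma follows from (5), (6) and the Cauchy–Schwarz inequality, since $e\sqrt8<8$. ∎

### B. The Mechanism for $K\le c_0n$

Let $c_0$ be a small absolute constant, and suppose that $K\le c_0n$. A sum of Haar functions with coefficients in $[-1,1]$ can be as large as $h$, but it is of order $\sqrt h$ at most leaves. To use this cancellation, we first spread the data almost evenly over the leaves.

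*1) Spreading the data.* Let $\pi$ be the normalized histogram of $\mathcal D$. Release $\pi+\eta$, where $\eta$ has i.i.d. $\mathrm{Lap}(2/n)$ entries. Let $\widehat\pi$ be the Euclidean projection of this vector onto the simplex.

Let $T=2^h\in[2K,4K)$. Going through the bins in order, assign to bin $x$ a block of $\ell_x=1+\lfloor K\widehat\pi_x\rfloor$ consecutive leaves. The blocks fit because $\sum_x\ell_x\le2K$. Spread the mass of every sample evenly over the block of its bin, and let $\pi'$ be the resulting distribution on $[T]$.

If $|\eta|^2\le1/K$, then
$$T\sum_t(\pi'_t)^2=T\sum_x\frac{\pi_x^2}{\ell_x}\le2T\Big(\sum_x\frac{\widehat\pi_x^2}{\ell_x}+|\pi-\widehat\pi|^2\Big)\le16.\tag{7}$$
We have $\mathbb E|\eta|\le\sqrt{8K}/n\le1/(2\sqrt K)$. By (F3), inequality (7) fails with probability at most $Ce^{-cn/\sqrt K}$.

*2) Releasing the tree.* Let $u_i\in\mathbb R^{T-1}$ be the Haar coefficients of the spread empirical distribution of user $i$. Then $\bar u$ lists the coefficients of $\pi'$. Give the nodes at depth $j$ the scale
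$$b_j=\max\Big\{b_*,\ \frac{\rho\,2^j}{T^2}\Big\},\qquad b_*=\frac{C_1}n\sqrt{\frac{h\log N}L},\qquad\rho=e^{-n/(32T)},$$
where $C_1$ is a large constant. Let $\mathcal Y$ be the set of $y$ such that $\sum_{I\text{ at depth }j}|y_I|\le1+2Tb_j$ for all $j$. Draw $y$ using the score (2). To estimate $F_x$, evaluate (1) at the last leaf of the block of $x$, and truncate to $[0,1]$.

**Proposition IV.1.** *For $K\le c_0n$ and every shuffled dataset, this mechanism has root mean square error at most $C(\sqrt h\,b_*+e^{-cn/K}/K)$ in $\ell_2$, and at most $Ch(b_*+e^{-cn/K}/K)$ in $\ell_\infty$.*

*Proof.* The first stage depends on the data only through the histogram. We may therefore condition on an outcome satisfying (7), and the dataset remains shuffled.

We verify (3). For $s\in\mathcal S$, let $S=\sum_Is_IH_I$ and $\beta=1/(Nb_*)$. At a uniform leaf, $S$ is a sum of $h$ martingale differences bounded by $\beta$. Azuma's inequality, the Cauchy–Schwarz inequality and (7) give
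$$\pi'(|S|>t)\le4\,U(|S|>t)^{1/2}\le6\,e^{-t^2/(4h\beta^2)}.$$
Thus $\mathbb E_{\pi'}e^{\theta(S-\mathbb E_{\pi'}S)}\le e^{C\theta^2h\beta^2}$ for all $\theta$. By Jensen's inequality, the same bound holds for the average $\bar S(x)$ of $S$ over the block of $x$, when $x\sim\pi$.

The quantity $L\langle s,z_A\rangle$ is a centered sum of $L|A|$ values of $\bar S$, drawn without replacement. By (F1),
$$\mathbb Ee^{\theta\langle s,z_A\rangle}\le e^{C\theta^2h\beta^2|A|/L}.$$
Since $h\beta^2/L=\varepsilon^2/(C_1^2\log N)$, condition (3) holds for large $C_1$. The condition on $\mathcal Y$ holds because the values $|\bar u_I|$ sum to at most $1$ at each depth. Lemma IV.1 therefore applies.

The error $w$ always lies in the set $\Omega$ on which the values $|w_I|$ at depth $j$ sum to at most $2+2Tb_j$. The set $\{y\in\mathbb R^m:\sum_i|y_i|\le r\}$ has volume at most $(2er/m)^m$. Using $\sum_{j<h}(h-j)2^j\le2T$, we get
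$$\frac{\mathrm{vol}(\Omega)}{Z_0}\le\prod_j\Big(\frac{2e(b_j^{-1}+T)}{2^j}\Big)^{2^j}\le\prod_j\Big(\frac{4e\cdot4^{h-j}}\rho\Big)^{2^j}\le\Big(\frac{64e}\rho\Big)^T\le e^{n/16},$$
where the last step uses $T\le n/192$. Consequently, every function $g$ with values in $[0,1]$ satisfies
$$\mathbb Eg(w)\le8\,\mathbb Eg(W)+8e^{-n/16},\tag{8}$$
where $W$ is product Laplace noise.

Apply (8) to the squared error at one bin, and to the largest squared error, each capped at $1$. Lemma III.1 bounds the first term on the right, since $\sum_jb_j^2\le hb_*^2+\rho^2/T^2$ and $\max_jb_j\le b_*+\rho/T$. The remaining contributions to the squared error are $8e^{-n/16}$ and the failure probability of (7). Both are at most $Ce^{-cn/K}/K^2$, because $n\ge n/\sqrt K\ge\frac12(n/K+\sqrt K)$. ∎

*Proof of Theorem IV.1.* Let $K\le c_0n$. Use the plain tree if $L\log K\le\log N$, and Proposition IV.1 otherwise. This proves the $\ell_2$ bound. When $K\le n/\log n$, we also have $he^{-cn/K}\le Ce^{-cn/(2K)}$, which proves the $\ell_\infty$ bound.

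For bounded $n$, both claims are trivial. For large $n$, the condition $K\le n/\log n$ implies $K\le c_0n$. It remains to prove the $\ell_2$ bound for $K>c_0n$. Appendix A reduces this case to about $c_0n$ bins, at an additive cost of $O(1/n)$. ∎

## V. A Lower Bound for All Mechanisms

**Theorem V.1.** *There is an absolute constant $h_0$ with the following property. Let $\delta\le1/N$, and suppose that $h:=\min\{\lfloor\log_4K\rfloor,\lfloor\lambda/10\rfloor\}\ge h_0$. Then*
$$R_1^\delta\ge\frac{c\,h}n\sqrt{\min\{h,\lambda/L\}},\qquad R_\infty^\delta\ge\frac{c\,h^{3/2}}n\sqrt{\min\{h,\lambda/L\}}.$$

The proof compares two residuals. If we subtract the counts of all users from an accurate release, little information remains about any one user. If we subtract the counts of all users but one, privacy makes the result almost independent of that user. We construct a test showing that these two statements are incompatible.

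By Lemma III.2, we take $K=4^h$. Fix $p\in\{1,\infty\}$, and put
$$\omega_1=\sqrt h,\quad\omega_\infty=h,\quad a^2=\min\Big\{10^{-4},\frac\lambda{4Lh}\Big\},\quad\Lambda=La^2h,\quad B=\frac{Lah}{64\varepsilon}=\frac{\sqrt{Lh\Lambda}}{64\varepsilon},$$
with $a>0$. For large $h_0$, we have $1\le\Lambda\le\lambda/4$, $B\ge2$ and $ah/B\le64$.

### A. Scores on a Four-Ary Tree

Each internal node $I$ of the four-ary tree on $[K]$ has children $I_0,\ldots,I_3$, from left to right. For $w\in\mathbb R^K$, let $m_J$ be the mean of $w$ on a node $J$ if $p=1$. If $p=\infty$, let it be the midpoint of the range of $w$ on $J$. Following [6], we use the probes
$$A_I=m_{I_2}-m_{I_0},\qquad A'_I=m_{I_3}-m_{I_1}.$$
Adding a vector to $w$ changes either probe by at most the oscillation of that vector on $I$.

Write $\phi=\mathrm{clip}_1$. Define $g_I(x)$ to be
$$-\phi(A'_I),\quad\phi(A_I),\quad\phi(A'_I),\quad-\phi(A_I)$$
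for $x$ in $I_0,I_1,I_2,I_3$, respectively. Summing over the $h$ internal nodes that contain $x$, set
$$S_w(x)=\sum_{I\ni x}g_I(x),\qquad q_w(x)=\sum_{I\ni x}g_I(x)^2,\qquad Q(w)=\mathbb E_Uq_w\le h.$$
The values of $g_I$ come in opposite pairs, and $\cosh t\le e^{t^2/2}$. Averaging one level at a time gives
$$\mathbb E_US_w=0,\qquad\mathbb E_Ue^{\theta S_w-\theta^2q_w/2}\le1\quad\text{for all }\theta.\tag{9}$$
The next lemma is proved in Appendix B.

**Lemma V.1.** *For every $w$, we have $Q(w)\le8h\|w\|_p/\omega_p$.*

Define a probability distribution on $[K]$ by
$$v_w(x)=\frac{e^{f_w(x)}}{K\,\mathbb E_Ue^{f_w}},\qquad f_w=aS_w-a^2q_w.$$
The penalty $a^2q_w$ is twice the one in (9). This keeps $v_w$ away from paths on which the probes are saturated.

Let $\mathbf 1_{\ge x}\in\mathbb R^K$ be the indicator of $\{t\ge x\}$, and let $\mathbf F_U=(t/K)_{t\in[K]}$. The centered and rescaled contribution of a sample $x$ is
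$$\xi(x)=(\mathbf 1_{\ge x}-\mathbf F_U)/B.$$

**Lemma V.2.** *For all $w\in\mathbb R^K$ and $x\in[K]$,*
$$K\sum_{x'}v_w(x')^2\le e^{2a^2h},\qquad\Big|\log\frac{v_{w+\xi(x)}(x)}{v_w(x)}\Big|\le\frac{6ah}B.\tag{10}$$
*Moreover,*
$$\mathbb E_{x\sim v_w}\log\frac{v_{w+\xi(x)}(x)}{v_w(x)}\ge\frac aB\Big(\frac h8-8Q(w)\Big).\tag{11}$$

*Proof.* Jensen's inequality gives $\mathbb E_Ue^{f_w}\ge e^{-a^2Q(w)}$. Taking $\theta=2a$ in (9) then proves the first part of (10). By the Cauchy–Schwarz inequality, every $E\subseteq[K]$ satisfies
$$v_w(E)\le e^{a^2h}\,U(E)^{1/2}.\tag{12}$$
Taking $\theta=a$ in (9) gives $\mathbb E_{v_w}e^{a^2q_w/2}\le e^{a^2Q(w)}$. Hence
$$\mathbb E_{v_w}q_w\le2Q(w).\tag{13}$$

Write $D_x=f_{w+\xi(x)}-f_w$. Then
$$\log\frac{v_{w+\xi(x)}(x)}{v_w(x)}=D_x(x)-\log\mathbb E_{x'\sim v_w}e^{D_x(x')}.\tag{14}$$
Let $\kappa(x,x')\in[h]$ count the internal nodes that contain both $x$ and $x'$. The vector $\mathbf 1_{\ge x}$ is constant on every node not containing $x$. The oscillations of $\mathbf F_U$ along a path sum to at most $4/3$. Therefore adding $\xi(x)$ changes the values $g_I(x')$ by at most $(\kappa(x,x')+4/3)/B$ in total, and
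$$|D_x(x')|\le(a+2a^2)\frac{\kappa(x,x')+4/3}B\le\frac{3a\,\kappa(x,x')}B.\tag{15}$$
Together with (14), this proves the second part of (10).

Consider the first term of (14). Adding $\mathbf 1_{\ge x}/B$ leaves $g_I(x)$ unchanged if $x\in I_0\cup I_3$. If $x\in I_1\cup I_2$, it raises the relevant probe by exactly $1/B$. In that case $g_I(x)$ does not decrease, and it increases by $1/B$ unless $|g_I(x)|>\frac12$. There are at most $4q_w(x)$ such exceptional nodes.

Let $\mu(x)$ count the nodes $I$ with $x\in I_1\cup I_2$. Accounting also for $\mathbf F_U$ and for the change in $q_w$, we obtain
$$D_x(x)\ge\frac aB\Big(\mu(x)-4q_w(x)-\frac43-2a\Big(h+\frac43\Big)\Big)\ge\frac aB\Big(\mu(x)-4q_w(x)-\frac h{40}\Big).$$
Under $U$, the count $\mu$ is $\mathrm{Bin}(h,\frac12)$, so $U(\mu<h/4)\le e^{-h/8}$. By (12), $\mathbb E_{v_w}\mu\ge h/5$ for large $h$. With (13), this gives
$$\mathbb E_{x\sim v_w}D_x(x)\ge\frac aB\Big(\frac{7h}{40}-8Q(w)\Big).\tag{16}$$

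For the second term of (14), let $j=\lfloor h/100\rfloor$. The set $\{x':\kappa(x,x')>j\}$ is a node at depth $j$. By (12), its $v_w$-measure is at most $e^{a^2h}2^{-j}\le2e^{-h/200}$. Hence (15) gives
$$\log\mathbb E_{x'\sim v_w}e^{D_x(x')}\le\frac{3aj}B+2e^{-h/200}\big(e^{3ah/B}-1\big)\le\frac{ah}{20B}.$$
The last step uses $ah/B\le64$ and $h\ge h_0$. Subtracting this from (16) proves (11). ∎

### B. Testing for One User

*Proof of Theorem V.1.* Let the samples be i.i.d. from $U$. Suppose that an $(\varepsilon,\delta)$-DP mechanism satisfies
$$\mathbb E\|M(\mathcal D)-\mathbf F\|_p\le10^{-4}\,\frac{\omega_pB}{NL}.\tag{17}$$
Since $B/(NL)\ge c\sqrt{h\min\{h,\lambda/L\}}/n$, it suffices to derive a contradiction. Define
$$w=\frac{NL}B\big(M(\mathcal D)-\mathbf F\big)+\zeta,$$
where $\zeta$ is independent of everything else and uniform on $[-1,1]^K$. Then $\mathbb E\|w\|_p\le10^{-4}\omega_p+1\le h$.

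*1) Choosing a user.* A real random variable $X$ has differential entropy at most $\log(2e\,\mathbb E|X|)$. By subadditivity and concavity, the entropy of $w$ is at most $K\log(2eh)$. Its entropy given $\mathcal D$ is at least that of $\zeta$, which is $K\log2$. The mutual information therefore satisfies
$$\mathsf I(w;\mathcal D)\le K\log(eh)\le h4^h\le e^{\lambda/4}.$$
The rows of $\mathcal D$ are independent, so their mutual informations with $w$ sum to at most this quantity. Fix a user whose row $\mathbf x=(x_1,\ldots,x_L)$ satisfies
$$\mathsf I(w;\mathbf x)\le e^{\lambda/4}/N.\tag{18}$$
Set $w_0=w$ and $w_l=w_{l-1}+\xi(x_l)$. Our test statistics are
$$\Gamma(\mathbf x,w)=\prod_{l=1}^LK\,v_{w_l}(x_l),\qquad\Gamma'=\min\{\Gamma,n/4\}.$$

*2) Privacy makes the statistic small.* The vector $w_L$ is a function of $M(\mathcal D)$, $\zeta$ and the other rows, because the contribution of $\mathbf x$ to $\mathbf F$ cancels. Regard $\Gamma$ as a function of $(\mathbf x,w_L)$, using $w_l=w_L-\sum_{l'>l}\xi(x_{l'})$. For fixed $w_L$, its mean over a uniform $\mathbf x$ is exactly $1$. To see this, average over $x_1$, then over $x_2$, and so on.

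If the mechanism is run with this user's row replaced by a fixed row, then $w_L$ becomes independent of $\mathbf x$. Since $0\le\Gamma'\le n/4$, privacy gives
$$\mathbb E\Gamma'\le e^\varepsilon+\delta n/4\le1+\tfrac94\varepsilon.\tag{19}$$

*3) Accuracy makes the statistic large under independence.* Let $\mathbb E_\otimes$ denote expectation when $w$ and $\mathbf x$ are independent with their original marginals. For fixed $w$, let $\mathcal P_w$ be the law on rows that draws $x_l$ from $v_{w_{l-1}}$, successively for $l=1,\ldots,L$. Let $\widetilde{\mathbb E}$ denote expectation when $w$ has its original marginal and $\mathbf x\sim\mathcal P_w$. A change of measure, Jensen's inequality and (11) give
$$\mathbb E_\otimes\Gamma=\widetilde{\mathbb E}\prod_l\frac{v_{w_l}(x_l)}{v_{w_{l-1}}(x_l)}\ge\exp\Big(\frac aB\sum_{l=1}^L\Big(\frac h8-8\,\widetilde{\mathbb E}Q(w_{l-1})\Big)\Big).\tag{20}$$

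We must check that $w_l$ stays small. By the chain rule and (10), $\mathrm{KL}(\mathcal P_w\|U^L)\le2\Lambda$. Let $X_l=B\|w_l-w\|_\infty$. Under $U^L$, fact (F2) gives $\Pr[X_l>t]\le2e^{-2t^2/L}$, and so $\mathbb Ee^{X_l^2/L}\le3$. By (F5),
$$\widetilde{\mathbb E}X_l^2\le L(2\Lambda+\log3)\le4L\Lambda.$$
Thus $\widetilde{\mathbb E}\|w_l-w\|_\infty\le128/\sqrt h\le1$. Lemma V.1 now yields
$$\widetilde{\mathbb E}Q(w_l)\le8h\big(10^{-4}+2/\sqrt h\big)\le h/128.$$
Substituting in (20), we get
$$\mathbb E_\otimes\Gamma\ge e^{Lah/(16B)}=e^{4\varepsilon}.\tag{21}$$

*4) Removing the independence.* By (10), $K\sum_xv_{w'+\xi(x)}(x)^2\le e^{12ah/B+2a^2h}$ for every $w'$. Summing over $x_L$, then over $x_{L-1}$, and so on, we obtain
$$\mathbb E_\otimes\Gamma^2\le e^{768\varepsilon+2\Lambda}\le e^{768+\lambda/2}=:J.$$
Apply (F5) to $-\theta\Gamma'$, use $e^{-t}\le1-t+t^2/2$ for $t\ge0$, and optimize over $\theta>0$. This gives
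$$\mathbb E\Gamma'\ge\mathbb E_\otimes\Gamma'-\sqrt{2J\,\mathsf I(w;\mathbf x)}.$$
Also $\Gamma'\ge\Gamma-4\Gamma^2/n$. Using (18), (21) and $N\varepsilon^2=e^\lambda$, we conclude that
$$\mathbb E\Gamma'\ge e^{4\varepsilon}-4\varepsilon e^{768-\lambda/2}-\varepsilon\sqrt{2e^{768-\lambda/4}}\ge1+3\varepsilon,$$
since $\lambda\ge10h_0$ is large. This contradicts (19). ∎

## VI. A Discussion on the Optimal Error

We now combine the bounds. Constants in this section may depend on $\gamma$.

**Theorem VI.1.** *Fix $\gamma\in(0,\frac12]$. For all $N\ge N_0(\gamma)$, $L\ge1$, $K\ge2$ and $N^{-1/2+\gamma}\le\varepsilon\le1$,*
$$c\Big(\Phi+\frac{e^{-2n/k}}k\Big)\le R_1\le R_2\le C\Big(\Phi+\frac{e^{-cn/k}}k\Big).$$
*If $K\le n/\log n$, the same two bounds hold for $R_\infty$, with $\Phi\sqrt{\log k}$ in place of $\Phi$. All of these bounds also hold for the root mean square errors.*

*Proof.* The upper bounds follow from Theorem IV.1. Lemma III.4 gives the exponential term in the lower bounds. For the other term, note that $\lambda\ge2\gamma\log N$ and $k\le N$. The integer $h$ in Theorem V.1 therefore satisfies $\max\{h,1\}\ge c\log k$. If $h\ge h_0$, that theorem gives the claim. Otherwise $k$ is bounded, and Lemma III.3 gives the claim. ∎

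The squared $\ell_2$-error used in [4] is $K$ times the square of our root mean square $\ell_2$-error. In two broad ranges, the constant in the exponent plays no role.

**Corollary VI.1.** *Under the assumptions of Theorem VI.1, the following hold.*

1. *If $K\ge n$, then $R_1$ and $R_2$ are $\Theta\big(\frac1n\sqrt{1+\log^3N/L}\big)$.*
2. *If $K\le cn/\log(NL)$ for a small enough $c$, and $0\le\delta\le1/N$, then $R_1^\delta$ and $R_2^\delta$ are $\Theta(\Phi)$, and $R_\infty^\delta=\Theta(\Phi\sqrt{\log K})$.*

*Proof.* In the first case, $n/k=\Theta(1)$ and $\log k=\Theta(\log N)$. In the second case, the exponential term is at most $1/(NL)\le C\Phi$. Lemma III.3 and Theorem V.1 both allow $\delta\le1/N$. ∎

*Remark.* Theorem VI.1 determines the reach of the observation in [4]. For $K\le n$ and $\varepsilon$ in the stated range, the plain tree has order-optimal $\ell_2$-error on i.i.d. data precisely when $L=O(\log N/\log K)$.

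The theorem also settles the estimation of the CDF $\mathbf F_P$ of the underlying distribution.

**Corollary VI.2.** *Under the assumptions of Theorem VI.1, the optimal $\ell_1$- and $\ell_2$-errors for estimating $\mathbf F_P$ under user-level $\varepsilon$-DP lie between*
$$c\Big(\frac1{\sqrt{NL}}+\frac{e^{-2n/k}}k\Big)\quad\text{and}\quad C\Big(\frac1{\sqrt{NL}}+\frac{e^{-cn/k}}k\Big).$$

*Proof.* By (F2), replacing the target $\mathbf F$ by $\mathbf F_P$ changes the error by at most $C/\sqrt{NL}$. Even without privacy, an error of $c/\sqrt{NL}$ is unavoidable, by the usual two-point bound for distributions on $\{1,K\}$. Finally, $\Phi\le(\log N)^{3/2}/(n\sqrt L)\le C/\sqrt{NL}$. ∎

## VII. Conclusion

We determined the optimal $\ell_1$- and $\ell_2$-errors of user-level $\varepsilon$-DP CDF release on i.i.d. data, for all $K$ and $L$ and for $N^{-1/2+\gamma}\le\varepsilon\le1$. The bounds match up to constant factors and the constant in one exponent. We obtained the corresponding $\ell_\infty$ result for $K\le n/\log n$.

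Three questions remain. We do not know whether these errors can be attained in polynomial time, since evaluating (2) involves a nonconcave maximization. Our upper and lower bounds involve $\log N$ and $\log(N\varepsilon^2)$, respectively, and these are no longer comparable when $\varepsilon\le N^{-1/2+o(1)}$. Finally, we have not determined the $\ell_\infty$-error for $K>n/\log n$.

## Appendix A: The Mechanism for $K>c_0n$

We complete the proof of Theorem IV.1 using soft thresholding [19]. Pad $K$ to a power of two. This costs a factor of at most $\sqrt2$ in the $\ell_2$-error. Let $K_1$ be the largest power of two not exceeding $c_0n$. Merge the bins into $K_1$ equal groups, and release the CDF of the groups using the case already proved. Since $K_1$, $k$ and $n$ have the same order, the error of this release is $O(\Phi+1/n)$.

For $j\ge1$, consider the $K_12^j$ dyadic intervals that lie $j$ levels below the groups, and let $\pi(I)$ be their masses. Release
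$$\widetilde\pi(I)=\big(\pi(I)+Z_I-j\beta_j\big)_+,\qquad Z_I\sim\mathrm{Lap}(\beta_j),\qquad\beta_j=12\cdot2^{j/4}/n,$$
with independent noise. The total privacy cost is $\sum_j2/(N\beta_j)\le\varepsilon$.

An underestimate is at most $\min\{\pi(I),j\beta_j+|Z_I|\}$, so its square has mean at most $(j+1)\beta_j\pi(I)$. An overestimate is at most $(Z_I-j\beta_j)_+$, whose second moment is $\beta_j^2e^{-j}$. Summing over the intervals at level $j$ gives
$$\sum_I\mathbb E\big(\widetilde\pi(I)-\pi(I)\big)^2\le(j+1)\beta_j+K_1(2/e)^j\beta_j^2\le\frac{Cj2^{j/2}}n.$$

By the binary expansion of $t$, the prefix $[t]$ is a prefix of groups together with at most one interval from each level $j$. We estimate $F_t$ by adding the corresponding estimates. An interval at level $j$ is used for at most a fraction $1/(K_12^j)$ of the values $t$. Level $j$ therefore contributes a root mean square $\ell_2$-error of at most $C\sqrt j\,2^{-j/4}/n$. By the triangle inequality, these levels together contribute $O(1/n)$. Since $1/n\le Ce^{-cn/k}/k$ in this range, the theorem follows. ∎

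## Appendix B: Proof of Lemma V.1

For an internal node $I$, put $d_{I,i}=m_{I_i}-m_I$. The average of $g_I^2$ over $I$ equals $\frac12(\phi(A_I)^2+\phi(A'_I)^2)$. It is therefore at most each of
$$1,\qquad\frac12\sum_i|d_{I,i}|,\qquad\sum_id_{I,i}^2.$$

Let $p=\infty$. Here we use the telescoping argument of [6]. Let $r_I$ be the oscillation of $w$ on $I$. The range of $w$ on a child is contained in its range on the parent, so $|d_{I,i}|\le(r_I-r_{I_i})/2$. Hence
$$Q(w)\le\sum_IU(I)\Big(r_I-\frac14\sum_ir_{I_i}\Big)\le r_{[K]}\le2\|w\|_\infty.$$

Let $p=1$. We use a Calderón–Zygmund stopping argument. We may assume that $\|w\|_1\le\sqrt h$, since otherwise the bound $Q(w)\le h$ suffices. Call an internal node *heavy* if the mean of $|w|$ on one of its children exceeds $\sqrt h$. The maximal heavy nodes are disjoint, and their total $U$-measure is at most $4\|w\|_1/\sqrt h$. These nodes and their descendants thus contribute at most $4\sqrt h\,\|w\|_1$ to $Q(w)$.

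For the remaining nodes, follow a uniformly random path from the root, and stop at the first node $J$ that is heavy or is a leaf. The means $m_I$ along this path form a martingale. We have $|m_J|\le\sqrt h$ and $\mathbb E|m_J|\le\|w\|_1$. By orthogonality of martingale differences, the remaining nodes contribute at most
$$\sum_{I\text{ remaining}}U(I)\sum_id_{I,i}^2\le4\,\mathbb Em_J^2\le4\sqrt h\,\|w\|_1.$$
Adding the two contributions gives $Q(w)\le8\sqrt h\,\|w\|_1$. ∎
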